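# Initialization Can Replace the Algorithm in Few-Round Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In few-round federated learning (FL), a service provider prepares an initial model, and a new group of clients trains it for $R$ rounds of federated averaging (FedAvg). We ask how much the provider loses by designing only the initial model instead of the whole algorithm. Consider any deterministic $R$-round algorithm with stateless clients and an averaging server that uses $S$ words of memory to train a sufficiently wide ReLU network of depth $\ell$. We initialize an ordinary fully connected ReLU network with $O(S)$ parameters and depth $O(\ell)$ so that *plain FedAvg reproduces the algorithm's predictor in the same $R$ rounds*, to any prescribed accuracy and under arbitrary heterogeneity. The result assumes binary data, equal local sample sizes, squared loss, a small learning rate and enough full-batch local steps. If the network may be polynomial in the algorithm's circuit size, two local steps per round suffice, while one does not. We also give tasks on which removing one round or one local step forces exponentially more finite-precision communication, for every architecture and initialization. Our initial models are explicit; we do not show that gradient-based meta-training finds them.

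## 1 Introduction

Data held by phones, vehicles and hospitals often cannot be pooled, and FL trains on such data by exchanging models instead. Its basic algorithm, FedAvg [1], alternates local gradient steps with averaging at a server. Because each exchange is expensive, much research has gone into better update rules [2, 3, 4]. Park, Han, Kim, Seo and Moon [5] proposed *few-round learning*, which puts the effort into the starting point. They meta-train an initial model $\phi$ to minimize the expected loss $F(\phi)$ of a new group after $R$ rounds.

### 1.1 Backgrounds and Main Contributions

**Motivation.** An initial model looks like a much weaker tool than an algorithm. An algorithm can maintain preconditioners, aggregate second-order statistics or run a combinatorial search. An initial model only selects where gradient descent begins. If this gap is real, it limits few-round learning however well meta-training is done.

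**Goal and challenge.** We compare the best initial model with the best algorithm *at the same number of rounds and the same order of model size*. Size matters because FedAvg transmits the whole model. A network that grows with the running time of the algorithm may cost more to send than the data themselves. We also require a standard network in which every weight is trained at the same rate.

**Key idea.** Rescaling a ReLU unit leaves the network's function unchanged but alters the effective learning rates of its weights. We use this to turn a few weight matrices into addressable memory, while the remaining weights act as a nearly fixed processor. A forward pass reads a memory cell and the backward pass writes to it. Local steps become clock cycles, and the server's average combines the clients' memories. After the last round, the same matrices serve as the layers of the learned predictor.

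**Comparison with lower bounds for FedAvg.** Known lower bounds [3, 6] fix the objective and its parametrization. We change the parametrization by enlarging the network. For algorithms whose memory is proportional to their model, a constant-factor enlargement is enough.

**Main contributions.** In the setting of Section 2.1, we obtain the following results.

- **An initial model can implement any averaging algorithm.** With a small learning rate and enough local steps, the number of rounds is unchanged and the number of parameters is linear in the algorithm's memory (Theorem 1).
- **Two local steps suffice** when the network may be polynomial in the algorithm's circuit size (Theorem 2).
- **Rounds and local steps cannot replace each other** in finite precision, even with the best initial model. The separation for local steps uses local datasets much larger than the model (Theorem 3).

### 1.2 Related Works

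**Universality of gradient descent.** Finn and Levine [7] showed that one gradient step on a sufficiently deep ReLU network can approximate general learning rules. Their network grows with a discretization of the input space. Abbe and Sandon [8] and Abbe et al. [9] simulated efficient learning algorithms by gradient methods, using specially designed graphs and activations with size polynomial in the running time. The idea of storing information in some weights and computing with others comes from these works. To our knowledge, a simulation on a standard network with size linear in *memory* is new even for a single client, as is a round-preserving simulation by FedAvg.

**Initialization in FL and meta-learning.** Experiments in [5, 10] show that prepared models reduce the effects of heterogeneity. Saunshi et al. [11] proved that nonconvex parametrizations can make learned initializations more sample-efficient. Crafted weights have also been used to capture training examples [12, 13].

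**Tools.** The effect of ReLU rescaling on gradient descent is well known [14]. Our Lemma 3 is a version of the pointer-chasing bound of Nisan and Wigderson [15], which we prove for completeness.

## 2 Proposed Initial Model

### 2.1 Problem Setup

**Plain FedAvg.** Each of $K$ clients holds a multiset $D_k$ of $n$ examples $(x,y)\in\{0,1\}^d\times\{0,1\}$. We make no distributional assumption. Let $f_\theta$ be a fully connected network with biases, activation $\sigma(\xi)=\max(\xi,0)$ and a linear scalar output. In each round, every client starts from the global model and takes $E$ steps

$$\theta\leftarrow\theta-\frac{\eta}{n}\sum_{(x,y)\in D_k}\nabla_\theta\,\tfrac12\big(f_\theta(x)-y\big)^2. \tag{1}$$

The server then averages the results. An execution is *$\rho$-accurate* if an arbitrary error of sup-norm at most $\rho$ may be added at initialization, after each step and after each average. This covers rounding.

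**Target networks.** For matrices $M=(M_1,\dots,M_\ell)$ of size $w\times w$, let $g_M(x)$ be the first coordinate of

$$M_\ell\,\sigma\big(M_{\ell-1}\cdots\sigma(M_1\tilde x)\big),\qquad \tilde x=(x,1,0,\dots,0).$$

**Averaging algorithms.** An averaging algorithm has a memory $z$ of $S\ge \ell w^2$ signed $q$-bit integers. The initial contents are arbitrary and include the program. In each round:

1. Client $k$ copies $z$ and runs the program for at most $T$ instructions, ending with memory $z_k$. It may use the usual deterministic word-RAM operations and read any bit of its lexicographically sorted dataset.
2. The server sets $z=K^{-1}\sum_k z_k$, which is required to be an integer vector.

After $R$ rounds, the first $\ell w^2$ words are read as matrices $M$. The output is $g_{M/Q}$ for a fixed positive integer $Q$.

To obtain the sum of their messages, the clients write $K$ times each message. They can reproduce any server computation at the start of the next round. The definition therefore covers fixed-point versions of proximal updates [2], adaptive server optimizers [4] and prototype aggregation [5]. A nonlinear server computation after the last average takes one additional round, which uses no data. Public random seeds can be stored in $z$, but clients keep no private state between rounds.

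### 2.2 Compiling an Algorithm (Preparation Stage)

We first express the algorithm as a simple machine and then realize that machine as a network.

#### 2.2.1 An Intermediate Machine

A *machine* of width $W>d$ has a state $s=(r,M)$. It consists of at most $W$ integer registers $r$ and $\ell$ integer matrices of size $W\times W$. One register is a halting flag $H$. Three others hold an address $(b,i,j)$, which selects the *current cell* $c=(M_b)_{ij}$. If the address is out of range or $H=1$, the cell reads as zero and writes to it are dropped.

The *controller* has $\Delta$ layers of at most $W$ threshold gates. A gate tests whether an integer affine form in $x,r,c$ and the preceding layer's outputs is at least 1. The controller outputs a mode bit $e$, a prediction bit $h$ and trigger bits $t_\iota$.

Each trigger has a fixed integer amount $a_\iota$ and a fixed destination, either a register or the current cell. Let $u_\iota$ be the unit vector of this destination, or zero for a dropped write. A local step is

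$$s\leftarrow s+\frac1n\sum_{(x,y)\in D_k}(1+ney)\sum_\iota t_\iota a_\iota u_\iota, \tag{2}$$

where $e$ and $t_\iota$ depend on $(x,s)$. A run consists of $R$ rounds of $E$ local steps followed by averaging. Its output is $h(x)+g_{M/Q}(x)$ at the final state.

A run is *$U$-valid* if:

- all its states are integer vectors;
- $H=0$ whenever a step is taken, and $H=1$ at the end;
- all state entries, gate coefficients and amounts, as well as $n$ and $Q$, have magnitude at most $U$.

#### 2.2.2 The Network

Given an accuracy $\varepsilon\in(0,1)$, put

$$\Lambda=\max\{10,W,\ell,U,RE,1/\varepsilon\},\qquad V=\Lambda^{8(\ell+1)},\qquad \lambda=V^{-9}.$$

**Gadgets.** A *signal* is an affine combination of the units in a layer. We use three one-layer gadgets:

$$\begin{aligned}
\operatorname{carry}(\xi)&=\sigma(\xi+V)-V,\\
\operatorname{sw}(\xi,t)&=\sigma\big(\xi+V(2t-1)\big)-\sigma\big(V(2t-1)\big),\\
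\operatorname{step}(\xi)&=\sigma(4\xi-\tfrac32)-\sigma(4\xi-\tfrac52).
\end{aligned}\tag{3}$$

For $|\xi|\le V-1$ and $t\in\{0,1\}$, the first two equal $\xi$ and $t\xi$. If $\xi$ is within $1/4$ of an integer, the third equals 1 when that integer is positive and 0 otherwise. In all these cases, every pre-activation has magnitude at least $1/2$.

**Registers.** Certain hidden units are designated as *keys*. Layer 1 carries $x$ and contains one key with constant activation 1. Layer 2 carries $x$ and has a carry unit for each register, whose weight from the key is the register's value.

From then on, the network carries *read copies* of $x,r,c$. It separately carries one *wire* for each register and for $c$. A register's copy and wire both start from its unit in layer 2, while those of $c$ start at zero. All bits below are computed from the read copies by step gadgets. No bit is carried across a layer containing keys.

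**Memory blocks.** Let $\xi^0=\tilde x\in\mathbb R^W$, formed from the read copy of $x$. For $b=1,\dots,\ell$, append the following constant number of layers.

1. Compute $H$ and the bits $\alpha_j=\mathbf 1[H=0\text{ and the address has block }b\text{ and column }j]$.
2. Form $W$ keys
$$\chi_j=\sigma\big(\operatorname{sw}(\xi^{b-1}_j,H)+2\alpha_j-1+H\big).$$
Thus $\chi_j=\alpha_j$ if $H=0$, and $\chi_j=\sigma(\xi_j^{b-1})$ if $H=1$.
3. In the next layer, carry only the read copies, the wires and the signals $M_b\chi$. The entries of $M_b$ are weights leaving the keys. Set $\xi^b=M_b\chi/Q$.
4. Compute $\beta_i=\mathbf 1[H=0\text{ and the address has row }i]$. Add $\sum_i\operatorname{sw}((M_b\chi)_i,\beta_i)$ to both the read copy and the wire of $c$.

**Output.** Evaluate the controller, and let $e_\nu=\mathbf 1[H=0,\ e=\nu]$. Put $\kappa_0=\lambda$ and $\kappa_1=n$. Writing $\mathrm{wire}_\iota$ for the wire of trigger $\iota$'s destination, the output is

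$$f=\operatorname{sw}(\xi_1^\ell,H)+(H\wedge h)+\sum_{\nu\in\{0,1\}}\Big(-\frac{e_\nu}{\kappa_\nu}+\lambda\kappa_\nu\sum_\iota a_\iota\operatorname{sw}(\mathrm{wire}_\iota,e_\nu\wedge t_\iota)\Big). \tag{4}$$

All unmentioned weights are zero, and unused units have bias $-1$. The network has width $O(W)$ and depth $L=O(\ell+\Delta)$. Let $\psi^0$ be its parameter vector when it holds the machine's initial state.

**Rescaling.** Let $A=(\eta\lambda)^{-1/2}$. Let $\mathsf D$ be the diagonal map that multiplies the incoming weights and biases of keys by $A$ and divides their outgoing weights by $A$. The initial model is $\phi=\mathsf D\psi^0$.

### 2.3 Running FedAvg (Deployment Stage)

The clients run (1) from $\phi$ for $R$ rounds, obtaining $\theta^R$, and predict with $f_{\theta^R}$. Every parameter is trained, including those initialized to zero.

## 3 Simulation Analysis

Throughout, $C$ and the constants in $O(\cdot)$ are absolute. Two lemmas connect FedAvg to the machine. Proofs are deferred to the Supplementary Material.

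**Lemma 1.** *In the coordinates $\psi=\mathsf D^{-1}\theta$, step (1) is a gradient step on the same loss. Its learning rate is $1/\lambda$ for weights leaving keys, $\eta/A^2$ for parameters entering keys, and $\eta$ for all others.*

**Lemma 2.** *Let $0<\eta\le\Lambda^{-CL^2}$. On any data for which the machine's run is $U$-valid, every $\eta^2$-accurate execution of FedAvg from $\phi$ keeps all parameters bounded by $1/\eta$. Its final predictor is within $\varepsilon$ of the machine's output at every $x\in\{0,1\}^d$.*

For the main theorem, we require that counts fit in a word and that the target is not too narrow.

**Assumption 1.** *We have $n,K,R,S,T,Q\le2^q$.*

**Assumption 2.** *The target width satisfies $w\ge\max\{d+1,q\}$.*

**Theorem 1.** *Under Assumptions 1 and 2, there is a fully connected ReLU architecture with depth $O(\ell)$ and $O(S)$ parameters with the following property. Let $\varepsilon\in(0,1)$ and*

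$$E\ge CTdq^2,\qquad 0<\eta\le(2^qE/\varepsilon)^{-C\ell^2}.$$

*For every $R$-round averaging algorithm $\mathcal A$ with these parameters, there is an initial model $\phi_{\mathcal A}$ such that, for all client datasets, every $\eta^2$-accurate execution of $R$ rounds of FedAvg satisfies*

$$\max_{x\in\{0,1\}^d}\big|f_{\theta^R}(x)-\mathcal A(D_1,\dots,D_K)(x)\big|\le\varepsilon. \tag{5}$$

*All parameters remain bounded by $1/\eta$.*

The running time affects $E$ and the precision, but not the parameter count. Suppose $\ell$ is fixed and $E,1/\varepsilon\le2^{O(q)}$. At the largest permitted $\eta$, each parameter needs $O(q)$ bits, so a client sends $O(Sq)$ bits per round. **Both the rounds and, up to a constant factor, the communication of the averaging algorithm are preserved.**

The theorem applies directly to the few-round objective. Fix a distribution over groups and their test examples, and a $[0,1]$-valued evaluation loss that is 1-Lipschitz in the prediction. Let $F(\phi)$ and $F(\mathcal A)$ denote expected losses after $R$ rounds.

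**Corollary 1.** *In the setting of Theorem 1, let $\hat\phi$ minimize the empirical loss on $J$ independent episodes, among models with entries in $\eta^2\mathbb Z\cap[-2/\eta,2/\eta]$. Then*

$$\mathbb E F(\hat\phi)\le\inf_{\mathcal A}F(\mathcal A)+\varepsilon+O\Big(\sqrt{S\log(1/\eta)/J}\Big),$$

*where the infimum is over all averaging algorithms with the given parameters.*

A larger network removes the need for many local steps.

**Theorem 2.** *Consider an $R$-round averaging algorithm given by two Boolean circuits of size at most $\Gamma$, counting inputs and outputs. The first maps the round number, $z$ and the sorted dataset to $z_k$. The second maps the final $z$ and an input $x$ to a label. For every $E\ge2$, conclusion (5) holds for a suitably initialized network with $\operatorname{poly}(\Gamma,\log(RE))$ parameters, for every $\eta\le2^{-\operatorname{poly}(\Gamma,\log(RE/\varepsilon))}$.*

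Two steps is the minimum. With $E=1$, an exact round is a gradient step on the pooled data. For a common input $x$, it cannot distinguish clients with labels $\{0,0\},\{1,1\}$ from clients with labels $\{0,1\},\{0,1\}$. A one-round averaging algorithm can.

## 4 Limits of Preparation

We next show that no initial model removes the need for rounds or for local steps.

**Comparison schemes.** In a *$B$-bit scheme*, a local step sums a function of the current state and an example over the client's data. It then updates the state using that sum. The server sums a function of each client's final state and uses the result to update the global state. Each round starts from the global state.

Sums lie in an abelian group with at most $2^B$ elements. All maps are arbitrary and may depend on time. This includes fixed-point FedAvg with rounded per-example gradients, for any architecture, per-example loss and initialization. For $P$ parameters of $q$ bits each, one can take $B=O(P(q+\log(nK)))$.

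**Lemma 3.** *Let $N$ be even, and let $m$ parties hold independent uniform functions $F_1,\dots,F_m:[N]\to[N]$. Put $p_0=1$ and $p_i=F_i(p_{i-1})$. After $m-1$ rounds of simultaneous fixed-length broadcasts totaling at most $B_0$ bits,*

$$\mathbb E\left|\Pr(p_m\text{ is odd}\mid\text{transcript})-\tfrac12\right|\le m\sqrt{(B_0+m\log_2N)/N}.$$

In the next theorem, a task consists of client datasets and the correct label of a fixed test input.

**Theorem 3.** *Let $R,E\ge2$ and let $N$ be even.*

*(a) There is a task distribution on which suitably initialized FedAvg is always correct with $R$ rounds, one local step and a model of $\operatorname{poly}(R,\log N)$ bits. Any $B$-bit scheme that succeeds with probability at least $2/3$ in $R-1$ rounds, with any number of local steps, has*

$$B\ge N/(36R^4)-\log_2N.$$

*(b) There is a task distribution, with $EN$ examples per client, on which suitably initialized FedAvg is always correct with one round, $E$ local steps and a model of $\operatorname{poly}(E,\log N)$ bits. Any $B$-bit scheme that succeeds with probability at least $2/3$ using $R'$ rounds of $E-1$ local steps has*

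$$R'B\ge N/(144E^4)-\log_2N.$$

## 5 Conclusion

Under our assumptions, choosing an initial model for plain FedAvg is as powerful as choosing an averaging algorithm. It costs no additional rounds and only a constant factor more parameters than the algorithm has words of memory. Rounds and local steps nevertheless remain distinct resources. The main open question is which of these initial models efficient meta-training can reach.

# Supplementary Material

## A Proof of Lemmas

### A.1 Proof of Lemma 1

No two keys lie in consecutive layers. Since $\sigma(A\xi)=A\sigma(\xi)$, we have $f_{\mathsf D\psi}=f_\psi$ for every $\psi$. Wherever the loss $\mathcal L$ is differentiable, it follows that $\nabla\mathcal L(\mathsf D\psi)=\mathsf D^{-1}\nabla\mathcal L(\psi)$. Hence (1) becomes

$$\psi\leftarrow\psi-\eta\mathsf D^{-2}\nabla\mathcal L(\psi).$$

The stated rates follow from $\eta A^2=1/\lambda$. The next proof shows that all gradients we use are taken at points of differentiability. ∎

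### A.2 Proof of Lemma 2

**Step 1: Formulation.** Write $\psi=(v,\omega)$, where $v$ contains the weights leaving keys. Let $\omega^0$ be the initial value of the other parameters. We divide $v$ into three kinds:

- *state weights*, which hold $r$ and $M$;
- *stray weights*, which lead from the keys of a memory block to wires;
- *idle weights*, which are the rest and lead to read copies or unused units.

Put $\delta=V^{-4}$. We call $v$ *faithful* to a machine state $s$ if the state weights are within $\delta$ of $s$, the idle weights are within $\delta$ of zero, and the stray weights have magnitude at most $\Lambda^5$.

**Step 2: The forward pass at $\omega^0$.** Suppose $v$ is faithful to a state of a valid run. We check by induction through the layers that every gadget operates as specified.

All entries of $v$ have magnitude at most $\Lambda^5$. A block therefore increases the largest carried signal by a factor of at most $1+2W\Lambda^5\le\Lambda^7$. All carried signals are bounded by $\Lambda^{7(\ell+1)}\le V-1$.

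A read copy differs from its intended integer by at most

$$\delta+\ell\delta WV\le2\delta\Lambda^2V.$$

A gate uses at most $2W$ read copies, with coefficients at most $\Lambda$. Its input error is thus at most $4\delta\Lambda^4V<1/4$. Consequently every bit is exactly correct and is locally constant in $v$.

If $H=0$, the keys have pre-activations $\pm1$. Every hidden pre-activation then has magnitude at least $1/2$.

If $H=1$, equation (4) reduces to $h+\xi^\ell_1$. Let $\epsilon_b$ be the sup-norm error of $\xi^b$ relative to the exact target network. Then

$$\epsilon_0\le2\delta\Lambda^2V,\qquad \epsilon_b\le\Lambda^2\epsilon_{b-1}+\delta WV.$$

Hence the output error is at most $\delta V^3\le\varepsilon/2$.

**Step 3: The backward pass at $\omega^0$.** Let $H=0$. In a neighborhood of a faithful $v$, equation (4) reads

$$f=-\frac1{\kappa_e}+\lambda\kappa_e\sum_\iota t_\iota a_\iota\,\mathrm{wire}_\iota.$$

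The keys are locally constant bits, and at most one key among all memory blocks is active. Each wire is therefore the sum of the state weight at its destination, if there is one, and at most one stray weight. Its gradient is $u_\iota$ on the state weights, zero on the idle weights, and has entries in $\{0,1\}$ on the stray weights.

By Lemma 1, one example contributes the following update to $v$:

$$\frac{y-f}{\lambda}\nabla_vf=\Big(1+\kappa_ey-\lambda\kappa_e^2\sum_\iota t_\iota a_\iota\,\mathrm{wire}_\iota\Big)\sum_\iota t_\iota a_\iota\nabla_v\mathrm{wire}_\iota. \tag{6}$$

Since $\sum_\iota|a_\iota|\le\Lambda^2$, the first factor differs from $1+ney$ by at most $\lambda+\lambda\Lambda^4V\le\lambda V^2$. After averaging over examples:

- the state update agrees with (2) to within $\lambda V^3=V^{-6}$;
- the idle weights do not move;
- each stray weight moves by at most $2\Lambda^3$.

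These bounds hold uniformly over faithful $v$. Errors will therefore add over time without being amplified.

**Step 4: Perturbing $\omega$.** The entries of $\psi^0$ have magnitude at most $V^9$. Consider the box $\|\psi\|_\infty\le2V^9$.

For a fixed activation pattern, the pre-activations, output and per-example loss are polynomials in $\psi$. They have degree $O(L)$ and at most $(O(W))^{O(L)}$ terms with bounded coefficients. Hence there is $G=V^{O(L)}$, with $G\ge V^9$, such that the following hold on the box in the sup-norm:

- the pre-activations and output are $G$-Lipschitz;
- within each activation pattern, the loss gradient is bounded by $G$ and is $G$-Lipschitz.

For a large enough constant $C$, our assumption gives $\eta\le G^{-2}V^{-17}$. Suppose that

$$\|\omega-\omega^0\|_\infty\le G^{-1}V^{-16}. \tag{7}$$

If $v$ is faithful and $H=0$, the margins in Step 2 keep the whole segment from $(v,\omega^0)$ to $(v,\omega)$ in one activation pattern. The update to $v$ then differs from (6) by at most $\lambda^{-1}V^{-16}=V^{-7}$. The update to $\omega$ has magnitude at most $\eta G$.

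**Step 5: Induction over the execution.** Since $1\le A\le1/\eta$, an error of $\eta^2$ in $\theta$ causes an error of at most $\eta$ in $\psi$. Count initialization, local steps and averages as operations. At most $1+R(E+1)\le3\Lambda$ occur in sequence.

We claim that after $j$ operations:

- $\|\omega-\omega^0\|_\infty\le j\eta(G+1)$;
- the state and idle errors are at most $2jV^{-6}$;
- the stray weights have magnitude at most $3j\Lambda^3$.

For $j\le3\Lambda$, these bounds imply faithfulness and (7). They hold at initialization, and Steps 3 and 4 propagate them through a local step. Averaging commutes with $\mathsf D$ and does not increase sup-norm errors relative to the averaged machine state. Its rounding error fits within the increments above. This proves the claim.

At the end, Step 2 and (7) bound the prediction error by $\varepsilon/2+V^{-16}\le\varepsilon$. Throughout, $\|\theta\|_\infty\le2V^9A\le1/\eta$, because $\eta\le V^{-35}$. ∎

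### A.3 Proof of Lemma 3

Let $\mathcal F_j$ consist of the first $j$ rounds and $p_1,\dots,p_j$. Fixing its value imposes a separate condition on each function, so the functions remain independent given $\mathcal F_j$. Let $\tau_j$ be the expected total variation distance from uniform of the law of $p_{j+1}$ given $\mathcal F_j$. Then $\tau_0=0$.

For $1\le j<m$, let $\mathcal G$ consist of $\mathcal F_{j-1}$ and the round-$j$ message of party $j+1$. Let $t(a)$ be the distance from uniform of the law of $F_{j+1}(a)$ given $\mathcal G$.

Given $\mathcal G$, the rest of $\mathcal F_j$ depends only on the other functions. Therefore $\tau_j=\mathbb E\,t(p_j)$. Moreover, $p_j$ has the same law given $\mathcal G$ as given $\mathcal F_{j-1}$. Since $0\le t\le1$,

$$\tau_j\le\tau_{j-1}+\frac1N\sum_a\mathbb E\,t(a)\le\tau_{j-1}+\sqrt{\frac{I(F_{j+1};\mathcal G)}{2N}}.$$

The last step uses Pinsker's inequality, Jensen's inequality and independence of the entries of $F_{j+1}$. The mutual information is at most the entropy of $\mathcal G$, which is at most $B_0+m\log_2N$. Sum over $j$, and remove the conditioning on the pointers by convexity. ∎

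## B Proof of Theorem 1

We program a machine and apply Lemma 2.

**Step 1: Memory layout.** Take $W$ to be a sufficiently large constant multiple of $\lceil\sqrt{S/\ell}\rceil$. Place the model words in the upper-left $w\times w$ corners of the matrices. Place all other words in the lower-right $(W-w)\times(W-w)$ corners, and leave the remaining cells zero.

The input is padded with zeros, so only the upper-left corners affect $g_{M/Q}$. A word address is converted to a cell address by $O(1)$ arithmetic operations. Set $h\equiv0$.

**Step 2: Word operations.** Besides $H$, we use a control-state register, $O(1)$ work registers including the address, $d$ pattern registers, a clock and a round counter.

In an *internal step*, $e=0$ and the triggers ignore $x$. Equation (2) then adds exactly the triggered amounts. Depending on the control state and the signs of the work registers and current cell, such a step can:

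- change the control state;
- add $\pm2^a$ to a work register or the current cell, where $a=O(q)$ is held in a work register;
- add $\pm1$ to a pattern register indexed by a work register.

It also increments the clock. Testing a register for equality with a constant takes two threshold layers. With $O(1)$ control states, the controller therefore has constant depth and $O(d+q)$ gates. This fits within width $W$ by Assumption 2.

Trial subtraction of decreasing powers of two extracts the bits of a word. It thus copies, adds or clears a word in $O(q)$ steps. Schoolbook arithmetic implements each word-RAM instruction in $O(q^2)$ steps. The program is read from memory, so the number of control states is an absolute constant.

**Step 3: Reading the data.** A pattern $\pi\in\{-1,0,1\}^d$ requires $x_j=0$ where $\pi_j=-1$ and $x_j=1$ where $\pi_j=1$. Coordinate $j$ violates the pattern exactly when $x_j-\pi_j\ge2$ or $\pi_j-x_j\ge1$. Matching can thus be tested in two layers with $O(d)$ gates.

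A *query* starts with two work registers $Y,Z$ equal to zero. In the query state with $Z=0$, the controller sets $e=1$. It triggers amount $n$ for $Z$ on every example, and amount $n$ for $Y$ on matching examples. By (2), afterwards

$$Z>0,\qquad Y=n_0+(n+1)n_1,$$

where $n_y$ counts matching examples with label $y$. Since $n_0\le n$, the value $Y$ determines both counts. On seeing $Z>0$, the controller takes an internal step that adds 2 to the clock and leaves the query state. Later internal steps decode $Y$ and clear both registers.

To read the $a$-th example in sorted order, determine its coordinates successively. Count the examples that extend the current prefix by 0. If $a$ is at most this count, append 0. Otherwise subtract the count from $a$ and append 1. A final query determines the label, after which the pattern is cleared. A data access therefore takes $O(dq^2)$ steps.

**Step 4: Ending a round.** When the program stops, the machine resets its work and pattern registers and waits. For large enough $C$, this happens before step $E$. In step $E$, it resets the clock and control state and increments the round counter. In round $R$, it also sets $H=1$.

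All clients now have identical registers, and their cells hold the vectors $z_k$. The average is integral and holds the algorithm's next memory. By induction, the machine has the same output as $\mathcal A$.

**Step 5: Parameters.** The run is $U$-valid with $U=\max\{2^{O(q)},E\}$. We have $L=O(\ell)$ and $\Lambda\le(2^qE/\varepsilon)^{O(1)}$. The network has $O(\ell W^2)=O(S)$ parameters, and its shape does not depend on the program. Lemma 2 completes the proof. ∎

**Proof of Corollary 1.** Rounding $\phi_{\mathcal A}$ to the grid is an allowed initialization error. For every $\mathcal A$, the grid therefore contains a model with expected loss at most $F(\mathcal A)+\varepsilon$. The logarithm of the grid's size is $O(S\log(1/\eta))$. Hoeffding's inequality and a union bound give the stated expected excess loss. ∎

## C Proof of Theorem 2

Take $\ell=Q=1$ and $M=0$. Store $z$ in registers, together with a global clock and registers $P_0,\dots,P_{2n-1}$ that start at zero.

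A threshold circuit can extract the bits of a bounded integer successively and evaluate any Boolean circuit on them. It can add a computed integer to a register by triggering its signed binary digits. Both operations have polynomial overhead.

**Step 1: Loading the dataset.** Identify $x$ with an integer in $[0,2^d)$, and use $0^0=1$. When the clock is a multiple of $E$ and $P_0=0$, set $e=1$ and trigger amount $nx^j$ for $P_j$. After this step,

$$P_j=\sum_x\big(n_0(x)+(n+1)n_1(x)\big)x^j,\qquad 0\le j<2n,$$

where $n_y(x)$ is the multiplicity of $(x,y)$.

These are the first $2n$ moments of a positive measure with at most $n$ atoms. They determine the measure, because the difference of two such measures has at most $2n$ atoms and the corresponding Vandermonde matrix has full column rank.

Recovery takes polynomial time by Prony's classical method. The rank of the Hankel matrix $(P_{i+j})_{0\le i,j<n}$ gives the number of atoms. A Hankel linear system gives the monic polynomial vanishing on them. One finds its integer roots and solves a Vandermonde system for the masses. Each mass determines $n_0(x)$ and $n_1(x)$.

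**Step 2: Computing and erasing.** When $P_0>0$, set $e=0$. The controller recovers the sorted dataset and computes $z_k$. It adds $z_k-z$ to the memory registers, subtracts each $P_j$ from its register, and adds 2 to the clock. These amounts ignore the current example, so (2) applies them exactly.

**Step 3: Final stage.** The remaining $E-2$ steps only increment the clock. The step that brings the clock to $RE$ also sets $H=1$. The prediction bit evaluates the second circuit.

The clients differ only in $z_k$ when averaging occurs, so the run is valid and reproduces the algorithm. The quantities $W,\Delta$ and $\log U$ are polynomial in $\Gamma$ and $\log(RE)$. Lemma 2 applies. ∎

## D Proof of Theorem 3

Represent a function $F_i:[N]\to[N]$ by the $N$ examples $x=(i,a,F_i(a))$, written in binary, with label 0. All functions are independent and uniform.

Both upper bounds use $e=0$, $M=0$, a clock, and a pointer register $P$ initially equal to 1. The final step sets $H=1$, and the prediction is $h=P\bmod2$. The controllers have polynomial size by the observations in Section C. We apply Lemma 2 with $\varepsilon=1/4$ and threshold the prediction at $1/2$.

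### D.1 Rounds

Take $R$ functions and give each of their $K=RN$ examples to a different client. The test label is the parity of $p_R$.

In round $i$, the unique client holding an example $(i,P,a')$ adds $K(a'-P)$ to the pointer. The average pointer becomes $a'$, so $R$ rounds suffice.

For the lower bound, let party $i$ simulate all clients holding entries of $F_i$. In each round, it broadcasts their contribution to the server's sum. An $(R-1)$-round scheme thus gives a protocol with at most $R^2B$ bits, whatever the number of local steps. By Lemma 3, success probability $2/3$ requires

$$\tfrac16\le R\sqrt{(R^2B+R\log_2N)/N}.$$

Rearranging proves (a).

### D.2 Local Steps

Take $K=N$ clients. Client $k$ holds its own tuple $X_k$ of $E$ functions, so $n=EN$. Let $\zeta(X_k)$ be the parity of its last pointer. The test label is $\sum_k\zeta(X_k)\bmod2$.

In local step $i<E$, the unique example $(i,P,a')$ triggers amount $n(a'-P)$. In step $E$, it triggers $n(K(a'\bmod2)-P)$. The averaged pointer equals $\sum_k\zeta(X_k)$, which proves the upper bound.

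**Step 1: Fixing the global history.** Consider a scheme with $R'$ rounds of $E-1$ local steps. Let $\Pi$ be the sequence of server sums, which has at most $R'B$ bits. A fixed value $\pi$ determines the starting state of every round.

For a client with data $X$, imagine $E$ parties, each holding one of its functions. Given $\pi$, they can simulate all $R'$ local computations in parallel by broadcasting their partial sums. This takes $E-1$ rounds and at most $E^2R'B$ bits. Denote the transcript by $\mu(\pi,X)$.

For an independent uniform $X'$, define

$$\gamma(\pi,X)=\left|\Pr\big(\zeta(X')=1\mid\mu(\pi,X')=\mu(\pi,X)\big)-\tfrac12\right|.$$

Lemma 3 gives, for every fixed $\pi$,

$$\mathbb E_X\gamma(\pi,X)\le E^2\sqrt{(R'B+\log_2N)/N}.$$

**Step 2: Choosing a client.** The clients' data are independent, so $\sum_kI(X_k;\Pi)\le R'B$. Some $k$ therefore satisfies $I(X_k;\Pi)\le R'B/N$. By Pinsker's inequality, the joint law of $(\Pi,X_k)$ is within $\sqrt{R'B/N}$ of the product of its marginals in total variation. Hence

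$$\mathbb E\,\gamma(\Pi,X_k)\le2E^2\sqrt{(R'B+\log_2N)/N}. \tag{8}$$

**Step 3: Final stage.** Condition on the other clients' data, on $\Pi=\pi$, and on $\mu(\pi,X_k)=\mu_0$. Replacing $X_k$ by any $X$ with $\mu(\pi,X)=\mu_0$ preserves this client's contributions. By induction over rounds, it also preserves $\Pi$.

The conditional law of $X_k$ is therefore uniform on $\{X:\mu(\pi,X)=\mu_0\}$. The scheme's prediction and the other clients' parities are fixed under this conditioning. Its overall success probability is thus at most $1/2+\mathbb E\gamma(\Pi,X_k)$. Comparing (8) with $1/6$ proves (b). ∎

## E Discussion on the Simulation

**Role of the parametrization.** If $f_\theta$ is linear in $\theta$, then (1) and averaging make the final prediction affine in the labels, for every initialization. No analogue of Theorem 1 can hold for such a model under squared loss, including a linear head on frozen features.

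**Scope.** The construction describes what an initial model can achieve and is not intended as a practical training recipe. Its learning rate is very small, and its intermediate models are not useful predictors. The communication in Theorem 1 is proportional to the algorithm's memory, which may exceed the length of its informative messages. Corollary 1 gives no efficient search procedure, and the tasks in Theorem 3 are artificial. We have not treated cross-entropy loss, random mini-batches or private client state.
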